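# Sharp Growth Conditions for the Existence of Average Optimal Equipment Replacement Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast technology may change before an infinite horizon equipment replacement problem can lose its average optimal solution. The data are nonnegative, salvage values do not exceed purchase prices, and the optimal average cost is finite. Let nondecreasing sequences bound the lives ($L_j\ge2$), the salvage values ($V_j$), and the prices and operating costs ($B_j\ge V_j$, $B_j>0$) of period $j$. We determine exactly which bounds guarantee an optimum. Efficient schedules are guaranteed to be average optimal if and only if $L_j+V_j=o(j)$. An average optimal schedule is guaranteed to exist if and only if (a) $L$ is bounded, or (b) $\liminf (L_j+V_j)/j=0$, or (c) $B$ is bounded and $\liminf L_j/j<\infty$. In particular, bounded lives suffice however fast costs grow. We also give the exact condition for randomized schedules. When $L$ is unbounded and $L_j=O(j)$, it is $\sum_j 1/(j+V_j)=\infty$.

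**Key Words:** equipment replacement, average optimal, efficient, salvage value, Ramsey's theorem

**AMS Classifications:** Primary 90C39, Secondary 90B25

## 1 Introduction and Background

An owner who keeps one machine in service forever, and is offered different machines in each period [1], may face an infinite total cost. It is then natural to compare replacement schedules by their long-run average cost. Because the data are not stationary, it is not clear that a best schedule exists.

The closest existence theorems that we know all proceed through *efficient* schedules, which reach each of their states at least cost (compare finite optimality in [3]). Schochetman and Smith [7, 8] showed that efficient solutions of deterministic problems are average optimal under reachability conditions. Wachs, Schochetman and Smith [10] extended the method to nonhomogeneous Markov decision processes. For equipment replacement, Schochetman and Smith [9] obtain an efficient average optimum when lives are bounded and the discounted prices, operating costs and salvage values of period $j$ are all $o(j)$. They remark that the optimal average cost need not be attained in general.

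Technological change can lengthen lives and raise costs. We ask which growth rates are compatible with attainment, and we find necessary and sufficient conditions for arbitrary nondecreasing bounds. As an illustration, suppose that in period $j$ lives are at most $\lceil 2j^a\rceil$, salvage values are at most $j^s$, and prices and operating costs are at most $j^b$, where $a\ge0$ and $0\le s\le b$. Our results then read as follows.

| Every such problem with finite optimal value has | if and only if |
|---|---|
| an efficient average optimal schedule | $a<1$ and $s<1$ |
| an average optimal schedule | $a=0$; or $a<1$ and $s<1$; or $a=1$ and $b=0$ |
| an optimal randomized schedule | $a=0$ or $s\le1$ |

The first row shows that the hypotheses of [9] on prices and operating costs can be dropped. The second shows that with bounded lives, as in [9], a finite optimal average cost is in fact always attained. This cannot be proved through efficiency, since every efficient schedule may be suboptimal. We use Ramsey's theorem [6] instead, to splice together infinitely many nearly optimal schedules. All of our counterexamples offer just one type of machine in each period.

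Section 2 sets out the model. Section 3 defines the optimality criteria and two switching conditions that take the place of reachability. Section 4 proves the three characterizations.

## 2 The Mathematical Model

We use the model of [9], without its uniform bounds on lives and on the number of types. At the start of period $j=1,2,\ldots$, the owner either keeps the current machine ($x_j=0$) or replaces it by a new one of type $x_j\in\{1,\ldots,m_j\}$, where $1\le m_j<\infty$.

A machine is identified by its type and purchase date. If it is bought in period $i$ and has life $l$, a positive integer, it may be operated in periods $i,\ldots,i+l-1$. The initial machine has date $0$ and finite life. The set $X$ of feasible schedules is compact and metrizable in the product topology. The state $s_j(x)$ is the machine that $x$ operates in period $j$. We call $j$ an *epoch* of $x$ if $x_j>0$.

The data are purchase prices $p_j(k)$, operating costs $\omega_j(s)$ and salvage values $v_j(s)$. Any discounting is included in these numbers. We assume that they are nonnegative and that $v_j(s)\le p_j(k)$ for all $j,s,k$. The cost of period $j$ is

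$$
c_j(x)=\begin{cases}\omega_j(s_j(x))+p_j(x_j)-v_j(s_{j-1}(x)),& x_j>0,\\ \omega_j(s_j(x)),&x_j=0.\end{cases}
$$

Thus $c_j\ge0$. Put $C_N(x)=\sum_{j\le N}c_j(x)$.

Fix nondecreasing sequences $L,V,B$, where the $L_j\ge2$ are integers, $0\le V_j\le B_j$ and $B_1>0$. Let $\mathcal P=\mathcal P(L,V,B)$ be the class of problems in which, for all $j\ge1$, machines bought in period $j$ have life at most $L_j$, and

$$
v_j\le V_j,\qquad p_j\le B_j,\qquad \omega_j\le B_j .
$$

In such a problem, consecutive epochs $t<t'$ satisfy $t'\le t+L_t$. Hence, for all $n$ beyond the life of the initial machine,

$$
\text{every schedule has an epoch in }(n,\,n+L_n]. \tag{1}
$$

If $t$ is an epoch of $y$, the *splice* $(x|_ty)=(x_1,\ldots,x_{t-1},y_t,y_{t+1},\ldots)$ is feasible. To describe its cost, define

$$
D_t(x)=C_{t-1}(x)+\min_kp_t(k)-v_t(s_{t-1}(x)).
$$

**Lemma 1** *Let $x,y\in X$, let $t$ be an epoch of $y$, and let $z=(x|_ty)$.*

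*(i) For $N\ge t$, we have $s_N(z)=s_N(y)$ and $C_N(z)=C_N(y)+D_t(x)-D_t(y)$.*

*(ii) $D_t(x)-D_t(y)\le C_{t-1}(x)-C_{t-1}(y)+V_t$.*

*(iii) $0\le D_t(y)\le C_t(y)$.*

*(iv) For all $N$, we have $C_N(z)\le C_N(x)+C_N(y)+V_t\mathbf 1\{t\le N\}$. The last term may be omitted if $t$ is also an epoch of $x$.*

**Proof** From period $t$ on, the costs of $z$ and $y$ differ only in the salvage value received in period $t$. This gives (i). Parts (ii) and (iii) follow from the bounds on the data. Part (iv) is immediate for $N<t$. For $N\ge t$, it follows from (i) and (ii), or, at a common epoch, from (i) and (iii). QED

## 3 Optimal Replacement Strategies and Switching Conditions

Let
$$
A(x)=\limsup_N C_N(x)/N,\qquad A^*=\inf_{x\in X}A(x).
$$
The set $X^a$ of **average optimal** schedules consists of those $x$ with $A(x)=A^*<\infty$. The set $X^e$ of **efficient** schedules consists of those $x$ such that, for every $N$, we have $C_N(x)\le C_N(y)$ whenever $s_N(x)=s_N(y)$. As in [7], $X^e\neq\emptyset$, because the conditions for $N=1,2,\ldots$ define a decreasing sequence of nonempty compact sets.

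A **randomized schedule** is a Borel probability measure $\mu$ on $X$. It may be viewed as a plan for a large fleet whose members follow different schedules. Put
$$
A(\mu)=\limsup_N \frac{E_\mu C_N}{N},\qquad \bar A^*=\inf_\mu A(\mu),\qquad \|\mu\|=\sup_{N\ge1}\frac{E_\mu C_N}{N}.
$$
Then $\|\mu\|<\infty$ exactly when $A(\mu)<\infty$. We call $\mu$ **optimal** if $A(\mu)=\bar A^*<\infty$.

Write $x\to_\delta y$ if $D_t(x)-D_t(y)\le\delta t$ for infinitely many epochs $t$ of $y$. A problem has the **Switching Property (S)** if, for every $\delta>0$ and every sequence $x^1,x^2,\ldots$ with $\sup_kA(x^k)<\infty$, there are $i<k$ with $x^i\to_\delta x^k$. The reachability conditions of [9] concern every pair of schedules, whereas (S) asks for just one pair out of an infinite sequence. The first step of the next proof is the use of Ramsey's theorem familiar from well-quasi-ordering [5].

**Lemma 2** *If (S) holds and $A^*<\infty$, then $X^a\ne\emptyset$.*

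**Proof** Choose schedules $x^k$ of finite average cost with $A(x^k)\to A^*$. Ramsey's theorem states that if the pairs from an infinite set are colored with two colors, then all pairs from some infinite subset have the same color. For a positive integer $q$, color $i<k$ according to whether $x^i\to_{1/q}x^k$. By (S), the relation holds for all pairs in any infinite monochromatic set.

We therefore obtain infinite sets $J_1\supseteq J_2\supseteq\cdots$ such that $x^i\to_{1/q}x^k$ for all $i<k$ in $J_q$. Choose $i_1<i_2<\cdots$ with $i_q\in J_q$, and set $y^q=x^{i_q}$. Then $y^q\to_{1/q}y^{q+1}$ for every $q$.

Define $z^1=y^1$ and $z^{q+1}=(z^q|_{t_q}y^{q+1})$, with $0=t_0<t_1<\cdots$ chosen below. By Lemma 1(i), $C_N(z^q)=C_N(y^q)+\Delta_q$ for $N\ge t_{q-1}$, where
$$
\Delta_1=0,\qquad \Delta_{q+1}=\Delta_q+D_{t_q}(y^q)-D_{t_q}(y^{q+1}).
$$
Take $t_q$ among the epochs that witness $y^q\to_{1/q}y^{q+1}$. Take it so large that $\Delta_q\le t_q/q$ and $C_N(y^{q+1})\le(A(y^{q+1})+1/q)N$ for all $N\ge t_q$. Then $\Delta_{q+1}\le 2t_q/q$. The schedules $z^q$ converge to some $z\in X$, and
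$$
C_N(z)=C_N(z^{q+1})\le\bigl(A(y^{q+1})+3/q\bigr)N,\qquad t_q\le N<t_{q+1}.
$$
Hence $A(z)=A^*$. QED

For randomized schedules, a switch need not be cheap. It is enough that its expected cost be linearly bounded. Let $x$ and $y$ be independent with laws $\mu$ and $\nu$, and let $\xi$ be an independent uniform random variable. We say that $\mu$ **can be joined** to $\nu$ if, for every $\epsilon>0$, there is $K<\infty$ with the following property. For every $n$, there are a schedule $z$ and an event $G$, both measurably determined by $(x,y,\xi)$, such that:

- $P(G)>1-\epsilon$;
- on $G$, the schedule $z$ agrees with $x$ before period $n$, and with $y$ from some period on;
- $E[C_N(z)\mathbf 1_G]\le KN$ for all $N$.

After shrinking $G$ slightly, we may assume that on $G$ the states and decisions of $z$ agree with those of $y$ from a deterministic period $n'\ge n$ on. We then call $(z,G)$ a *crossing within* $[n,n']$.

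**Lemma 3** *Let $\mu^k=\sum_{i\in I}\pi_i\mu^k_i$ for $k\ge1$, where $I$ is finite and the $\pi_i>0$ sum to $1$. Suppose that $A(\mu^k)<\infty$ and that $\mu_i^k$ can be joined to $\mu_i^{k+1}$, for all $i$ and $k$. Then some randomized schedule $\mu$ satisfies $A(\mu)\le\limsup_kA(\mu^k)$.*

**Proof** Let $K_k$ be a constant for the $k$-th joining that is valid for all $i$ with $\epsilon=2^{-k-1}$. Choose a positive integer $R_k\ge kK_k$, and put $a_k=\max\{A(\mu^k),A(\mu^{k+1})\}+1/k$. Choose successive disjoint blocks of periods
$$
\Lambda_{1,1}<\cdots<\Lambda_{1,R_1}<\Lambda_{2,1}<\cdots<\Lambda_{2,R_2}<\cdots
$$
as follows. Let $b$ be the last period of the block preceding $\Lambda_{k,r}$, with $b=0$ for the first block. Start $\Lambda_{k,r}$ at a period $n>b$ so large that
$$
\max_{x\in X}C_b(x)\le n/k,\qquad \max\{E_{\mu^k}C_N,\;E_{\mu^{k+1}}C_N\}\le a_kN\quad\text{for all }N\ge n.
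$$
Make the block long enough to contain a crossing from $\mu^k_i$ to $\mu_i^{k+1}$ for every $i$.

Fix $i$. Take mutually independent variables $x^k,r_k,\xi_k$ for $k\ge1$, where $x^k$ has law $\mu_i^k$, $r_k$ is uniform on $\{1,\ldots,R_k\}$, and $\xi_k$ is uniform on $[0,1]$. Let $(z^k,G_k)$ be the crossing from $x^k$ to $x^{k+1}$ within $\Lambda_{k,r_k}$ determined by $\xi_k$. Put $H_k=G_1\cap\cdots\cap G_k$ and $H=\bigcap_kG_k$, so that $P(H)\ge1/2$.

On $H$, define a feasible schedule $z$ by following $x^1$, crossing to $x^2$ within $\Lambda_{1,r_1}$, crossing to $x^3$ within $\Lambda_{2,r_2}$, and so on. Let $\mu_i$ be the law of $z$ conditional on $H$.

Suppose that $k\ge3$ and that $\Lambda_{k,r}$ is the last block to start by period $N$. With $b$ as above, in periods $b+1,\ldots,N$ the schedule $z$ follows $x^k$ if $r_k>r$, follows $x^{k+1}$ if $r_k<r$, and follows $z^k$ if $r_k=r$. Since costs are nonnegative, on $H$ we have $C_N(z)\le Z$, where
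$$
Z=\frac Nk+\mathbf 1\{r_k>r\}C_N(x^k)+\mathbf 1\{r_k<r\}C_N(x^{k+1})+\mathbf 1\{r_k=r\}\mathbf 1_{G_k}C_N(z^k).
$$
The variable $Z$ is nonnegative and independent of $H_{k-2}$. Therefore
$$
E_{\mu_i}C_N\le \frac{E[Z\mathbf 1_{H_{k-2}}]}{P(H)}=\frac{P(H_{k-2})}{P(H)}\,EZ .
$$
Let $\beta_k$ be the largest of the ratios $P(H_{k-2})/P(H)$ over $i\in I$, so that $\beta_k\to1$. For $\mu=\sum_i\pi_i\mu_i$, summing over $i$ gives
$$
E_\mu C_N\le\beta_k\bigl(1/k+a_k+K_k/R_k\bigr)N\le\beta_k(a_k+2/k)N.
$$
Since $k\to\infty$ with $N$, the result follows. QED

## 4 Growth Conditions and Optimality

We first decide when efficient schedules are average optimal. The bound $B$ plays no part.

**Theorem 1** *Let $\theta=\limsup_jL_j/j$ and $\sigma=\limsup_jV_j/j$.*

*(i) If $\theta$ and $\sigma$ are finite, then in every problem in $\mathcal P$,*
$$
A(x)\le(1+\theta)(A^*+\sigma),\qquad\forall x\in X^e.
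$$
*In particular, if $\theta=\sigma=0$ and $A^*<\infty$, then $\emptyset\neq X^e\subseteq X^a$.*

*(ii) If $\theta+\sigma>0$, then some problem in $\mathcal P$ has $A^*<\infty$ and $X^e\cap X^a=\emptyset$.*

**Proof** (i) Let $x\in X^e$ and $y\in X$. For large $N$, use (1) to choose an epoch $t\in(N,N+L_N]$ of $x$. The schedules $x$ and $(y|_tx)$ have the same state in period $t$, so efficiency gives $D_t(x)\le D_t(y)$. By Lemma 1(ii),
$$
C_N(x)\le C_{t-1}(x)\le C_{t-1}(y)+V_t\le(A(y)+\sigma+o(1))(N+L_N).
$$
Divide by $N$, let $N\to\infty$, and take the infimum over $y$.

(ii) Put $a=B_1/2$. We can choose $\delta>0$ and integers $n_i$ with $n_{i+1}/n_i\to\infty$ such that, writing $n=n_i$ and $r=\lfloor\delta n\rfloor\ge1$, either $L_n\ge2r+2$ for all $i$, or $V_n>2ar$ for all $i$. Call $[n,n+2r+1]$ an *episode*. We may assume that the episodes are disjoint and nonadjacent.

Each period offers one machine, which is either *ordinary* or *special*. An ordinary machine costs $a$ per period to operate. A special machine costs $2a$ in each of the first $r$ periods of its episode, and nothing afterwards. Except as stated next, machines are ordinary with life $1$, and prices and salvage values are zero.

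- If $L_n\ge 2r+2$ for all $i$, period $n$ offers a special machine of life $2r+2$.
- Otherwise, periods $n,n+2,\ldots,n+2r$ offer special machines of life $2$, and periods $n+1,n+3,\ldots,n+2r-1$ offer ordinary machines of life $2$. In periods $n+2,n+4,\ldots,n+2r$, the price is $V_n$, and so is the salvage value of a special machine.

This problem belongs to $\mathcal P$. The schedule that buys exactly when the price is zero has average cost $a$, so $A^*\le a$.

Every schedule has epochs at $n$ and $n+2r+2$, where salvage values vanish. An efficient schedule must therefore cross each episode at least cost. Using special machines throughout costs $2ar$. A schedule that uses an ordinary machine in one of the first $r$ periods either pays at least $a$ in all $2r+2$ periods, or pays the price $V_n>2ar$ with no salvage credit. Both alternatives cost more than $2ar$.

Thus every efficient $x$ pays $2a$ in each of the first $r$ periods of each episode. It follows that $C_{n+r-1}(x)\ge an+2ar-o(n)$, and so $A(x)\ge a(1+2\delta)/(1+\delta)>A^*$. QED

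The remaining counterexamples are **track problems**, defined as follows. Each period offers one machine. There are disjoint infinite sets of periods, called the *dates of track $k$*, for $k=1,2,\ldots$.

- A date of track $k$ offers a *$k$-machine*, whose life ends in the period before the next date of that track.
- Every other period offers a *rental*, with life $1$ and price $0$. In such a period all salvage values are zero. The initial machine counts as a rental.
- Each date $j$ has a *deposit* $d_j\in[0,V_j]$. The price in period $j$ is $d_j$. The salvage value in period $j$ is $d_j$ for a machine of the same track, and zero for any other machine.

Thus a schedule *forfeits* $d_j$ if it buys on date $j$ without holding a machine of that track. Let $x^k$ be a schedule that, from the first date of track $k$ on, buys exactly on the dates of that track. It forfeits only finitely many deposits.

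We now characterize the existence of average optimal schedules.

**Theorem 2** *Every problem in $\mathcal P$ with $A^*<\infty$ has an average optimal schedule if and only if at least one of the following holds:*

*(a) $\sup_jL_j<\infty$;*

*(b) $\liminf_j\,(L_j+V_j)/j=0$;*

*(c) $\sup_jB_j<\infty$ and $\liminf_jL_j/j<\infty$.*

**Proof** *Sufficiency.* By Lemma 2, it is enough to verify (S). Let $\delta>0$, and let $y^1,y^2,\ldots$ be schedules with $A(y^i)<M<\infty$. We shall fix $K$ and find, for arbitrarily large $n$, indices $i<k\le K$ and an epoch $t\ge n/2$ of $y^k$ such that
$$
D_t(y^i)-D_t(y^k)\le\delta t. \tag{2}
$$
Some pair $(i,k)$ then occurs for infinitely many $t$, which proves (S). Once $K$ is fixed, we consider only $n$ so large that $C_N(y^i)\le MN$ for all $N\ge n/2$ and $i\le K$.

Suppose that (a) holds, say $L_j\le\ell$. Take $K>\ell\lceil M/\delta\rceil$. By (1), each $y^i$ has an epoch $t_i\in(n,n+\ell]$. By Lemma 1(iii), $D_{t_i}(y^i)/t_i\in[0,M]$. Two of the schedules therefore have the same $t_i$ and have these ratios within $\delta$ of each other. This gives (2).

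Suppose that (b) holds. Take $K>\lceil4M/\delta\rceil$, and let $n\to\infty$ along a sequence on which $L_n+V_n=o(n)$. The interval $[n/2,n]$ contains $Q=\lfloor\lfloor n/2\rfloor/L_n\rfloor$ disjoint windows $(u,u+L_n]$ with integer $u$, and $Q\to\infty$. In one of these windows, the $K$ schedules together spend at most $KMn/Q$. For that $u$, there are $i<k$ with $|C_u(y^i)-C_u(y^k)|\le\delta n/4$. By (1), $y^k$ has an epoch $t$ in the window. For large $n$, Lemma 1(ii) gives
$$
D_t(y^i)-D_t(y^k)\le\delta n/4+KMn/Q+V_n\le\delta n/2\le\delta t.
$$

Suppose that (c) holds. Let $B_j\le b$, so that $c_j\le2b$, and choose $\Theta$ with $L_n\le\Theta n$ for infinitely many $n$. For large such $n$, each $y^i$ has an epoch $t_i\in(n,(1+\Theta)n]$. The points
$$
\bigl(t_i/n,\;C_{t_i-1}(y^i)/n\bigr)
$$
lie in the fixed rectangle $[1,1+\Theta]\times[0,M(1+\Theta)]$. For a suitable $K$ independent of $n$, two of them, with $i<k$, differ by at most $\eta=\delta/(4b+2)$ in each coordinate. For $t=t_k$ and large $n$, we obtain
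$$
D_t(y^i)-D_t(y^k)\le\eta n+2b\eta n+b\le\delta t .
$$

*Necessity.* Suppose that (a), (b) and (c) all fail. We construct a track problem in which higher tracks are better, but each move to a higher track causes a peak in the running average cost.

After an initial segment of free rentals, time is divided into *stages* $[T_n,T_{n+1})$. Stage $n$ begins with $K_n$ consecutive *slots* $[t_{n,k},t_{n,k+1})$, $1\le k\le K_n$. Here $t_{n,1}=T_n$, and $K_n$ is nondecreasing and tends to infinity. The period $t_{n,k}$ is a date of track $k$ with zero deposit, and the slots contain no other dates. Put $E_n=t_{n,K_n+1}<T_{n+1}$. Any dates in the remainder $[E_n,T_{n+1})$ belong to tracks $1,\ldots,K_n$ and have positive deposits.

Consider any schedule $x$. Suppose that in period $T_n-1$ it holds a $k$-machine, or else holds a rental, in which case we put $k=1$. If $x$ buys on none of the dates $t_{n,1},\ldots,t_{n,k-1}$, then in period $t_{n,k}-1$ it holds either that same machine or a rental. It must then buy on date $t_{n,k}$. So there is a least index $k_n$ such that $x$ buys on date $t_{n,k_n}$, and $k_n\le k$.

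Call stage $n$ *irregular* for $x$ if $x$ buys on at least two of the dates $t_{n,k}$, or forfeits a deposit in $[E_n,T_{n+1})$. In any other stage, $x$ finishes with a $k_n$-machine or a rental, and hence $k_{n+1}\le k_n$. Consequently,
$$
\text{either $x$ has infinitely many irregular stages, or $k_n$ is eventually constant.} \tag{3}
$$
It remains to choose the stages and costs. For a constant $\gamma>0$ specified below, write $\gamma_k=\gamma(1+1/k)$. Since (c) fails, either $L_j/j\to\infty$ or $B_j\to\infty$.

*Case 1: $L_j/j\to\infty$.* Put $\gamma=B_1/4$. Let $K_n$ be the largest integer with $4^{K_n}\le\inf_{j\ge T_n}L_j/j$, where $T_1$ is so large that $K_1\ge1$. Set
$$
t_{n,k}=2^{k-1}T_n,\qquad T_{n+1}=4^{K_n}T_n,
$$
and place no dates in the remainders. The machine offered at $t=t_{n,k}$ has life less than $4^{K_n}t\le L_t$. Let its operating cost per period be $2\gamma_k$ in $[t,2t)$, then $\gamma_k$ in $[2t,E_n)$, and zero afterwards. Let rentals in the stages cost $4\gamma$ per period. This problem belongs to $\mathcal P$.

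For large $n$, the schedule $x^k$ pays $\gamma_kE_n$ in stage $n$, and at most $\gamma_k(N+1)$ of this by period $N$. Its cost in all earlier periods is $O(E_{n-1})=o(T_n)$. Hence $A(x^k)\le\gamma_k$, and $A^*\le\gamma$.

A schedule $x$ that buys at $t=t_{n,k}$ holds that machine or a rental throughout $[t,2t)$, and so pays at least $2\gamma_kt$ there. If $k_n$ is eventually equal to $k$, it follows that $A(x)\ge\gamma_k>\gamma$. In an irregular stage, let $t<t'$ be the first two dates on which $x$ buys. Then
$$
C_{2t'}(x)\ge2\gamma t+\gamma(t'-2t)+2\gamma t'=3\gamma t'.
$$
Infinitely many irregular stages therefore force $A(x)\ge3\gamma/2$. By (3), every schedule has $A(x)>\gamma\ge A^*$.

*Case 2: $B_j\to\infty$.* Since (a) and (b) fail, $L_j\to\infty$, and there is $0<\kappa\le1$ with $\max\{L_j,V_j\}\ge\kappa j$ for all large $j$. Put
$$
\gamma=\frac\kappa4,\qquad q=1+\frac\kappa2,\qquad T_n=\lceil q^n\rceil,\qquad w_n=\left\lceil\frac{\kappa T_n}{B_{T_n}}\right\rceil=o(T_n).
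$$
Let $K_n$ tend to infinity so slowly that $K_nw_n=o(T_n)$ and $3K_n\le L_{T_n}$. We use only sufficiently large $n$, and give each slot of stage $n$ the length $w_n$. Thus $E_n/T_n\to1$. The remainders are of two kinds.

- If $L_{T_n}\ge\kappa T_n$, the remainder has no dates. Lives in this stage are then at most $T_{n+1}-T_n+K_nw_{n+1}=(\kappa/2+o(1))T_n\le L_{T_n}$.
- Otherwise, $B_{T_n}\ge V_{T_n}\ge\kappa T_n$, so $w_n=1$ and $w_{n+1}\le2$. Make every period of the remainder a date with deposit $\kappa T_n=4\gamma T_n$, assigning these dates cyclically to tracks $1,\ldots,K_n$. Lives in this stage are then at most $3K_n\le L_{T_n}$.

Let the machine offered at $t_{n,k}$ cost $\gamma_kT_n/w_n$ in each period of its own slot. Let a rental in stage $n$ cost $2\gamma T_n/w_n$. All other operating costs are zero. The operating costs in stage $n$ are at most $B_{T_n}$, so the problem belongs to $\mathcal P$.

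Put $\rho=q/(q-1)$, so that $\sum_{i\le n}T_i=(\rho+o(1))T_n$. The schedule $x^k$ pays $\gamma_kT_n$ in each late stage. Hence $A(x^k)\le\gamma_k\rho$, and $A^*\le\gamma\rho$.

A schedule $x$ that buys at $t_{n,k}$ pays at least $\gamma_kT_n$ in that slot. In particular, every schedule pays at least $\gamma T_n$ in operating costs during the slots of each stage $n$. There are three possibilities.

- If $k_n$ is eventually equal to $k$, the horizons $E_n$ show that $A(x)\ge\gamma_k\rho$.
- If $x$ buys on two slot dates in infinitely many stages, the same horizons show that $A(x)\ge\gamma(\rho+1)$.
- If $x$ forfeits a deposit in infinitely many remainders, the horizons $T_{n+1}$ show that $A(x)\ge\gamma(\rho+4)/q$. This exceeds $\gamma\rho$, because $\rho(q-1)=q<4$.

By (3), every schedule has $A(x)>\gamma\rho\ge A^*$. QED

Taking $L_j=2$ and $V_j=B_j=j$ in Theorems 1 and 2 gives a problem that has an average optimal schedule, although no efficient schedule is average optimal. The same happens with bounded costs when $L_j=2j$, $V_j=0$ and $B_j=1$.

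We turn finally to randomized schedules. Call a strictly increasing sequence of positive integers $(u_n)$ **admissible** if
$$
u_{n+1}\le u_n+\max\{u_n,L_{u_n}\},\qquad\forall n.
$$
For bounded lives, the proof below splits $X$ into finitely many classes. This is the decomposition of a measurable graph into connected components, as in [4], and it resembles Blackwell's decomposition of finite nonhomogeneous chains [2]. We prove the facts that we use.

**Theorem 3** *Every problem in $\mathcal P$ with $\bar A^*<\infty$ has an optimal randomized schedule if and only if $\sup_jL_j<\infty$ or*
$$
\sum_n\frac{u_n}{u_n+V_{u_n}}=\infty\quad\text{for every admissible sequence }(u_n). \tag{4}
$$
*Condition (4) holds whenever $V_j=O(j)$. If $L_j=O(j)$, it is equivalent to $\sum_j1/(j+V_j)=\infty$.*

**Proof** For the two sufficiency arguments, choose randomized schedules $\nu^k$ of finite average cost with $A(\nu^k)\to\bar A^*$.

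*Sufficiency of (4).* By Lemma 3 with $|I|=1$, it is enough to show that $\mu$ can be joined to $\nu$ whenever $\|\mu\|$ and $\|\nu\|$ are finite.

Given $y$ and $n$, let $u_1$ be the first epoch of $y$ at or after $n$. Let $u_{i+1}$ be the last epoch of $y$ in $(u_i,2u_i]$ if there is one, and otherwise the first epoch after $u_i$. This sequence is admissible. Also $u_{i+2}>2u_i$, so $\sum_{u_i\le N}u_i\le4N$.

By (4), we can choose probabilities $q_i\le u_i/(u_i+V_{u_i})$ with sum $1$, by taking each in turn as large as possible. Use $\xi$ to choose $\tau=u_i$ with probability $q_i$, and put $z=(x|_\tau y)$. Then
$$
E\bigl[V_\tau\mathbf 1\{\tau\le N\}\mid y\bigr]\le\sum_{u_i\le N}u_i\le4N.
$$
Lemma 1(iv) now gives $EC_N(z)\le(\|\mu\|+\|\nu\|+4)N$. This is the required joining, with $G$ the sure event.

*Sufficiency of bounded lives.* Suppose that $L_j\le\ell$. Write $x\sim y$ if $x$ and $y$ have infinitely many common epochs. This relation is Borel and symmetric. By (1),
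$$
\text{among any $\ell+1$ schedules, two are related.} \tag{5}
$$
Let $\lambda$ be a mixture of all the $\nu^k$, with positive weights that decrease so fast that $\|\lambda\|<\infty$. Call a Borel set $U\subseteq X$ *isolated* if
$$
(\lambda\times\lambda)\{(x,y):x\in U,\ y\notin U,\ x\sim y\}=0.
$$
The isolated sets form an algebra. There cannot be $\ell+1$ disjoint isolated sets of positive measure, since independent samples from them would contradict (5). Partition $X$ into the largest possible number of isolated sets $U_i$ of positive measure. Every isolated subset of $U_i$ is then null or of full measure in $U_i$.

Pass to a subsequence along which $\nu^k(U_i)\to\pi_i$ for each $i$, and let $I=\{i:\pi_i>0\}$. After discarding finitely many $k$, we may define $\mu_i^k=\nu^k(\,\cdot\mid U_i)$ for $i\in I$. As measures,
$$
\mu^k:=\sum_{i\in I}\pi_i\mu_i^k\le(1+o(1))\,\nu^k .
$$
Hence $\limsup_kA(\mu^k)\le\bar A^*$. By Lemma 3, it remains to join $\mu_i^k$ to $\mu_i^{k+1}$.

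Let $h_1,h_2,\ldots$ be independent with law $\lambda_i=\lambda(\,\cdot\mid U_i)$. We claim that for $(\lambda_i\times\lambda_i)$-almost every $(x,y)$, there is almost surely a finite $\sim$-chain from $x$ to $y$ whose intermediate members are among the $h_j$. For $x\in U_i$, define
$$
W_1=\{y\in U_i:y\sim x\},\qquad W_{d+1}=W_d\cup\bigl\{y\in U_i:\lambda_i\{h\in W_d:h\sim y\}>0\bigr\}.
$$
By Fubini's theorem, $W=\bigcup_dW_d$ is isolated. Moreover, $\lambda_i(W_1)>0$ for almost every $x$. Otherwise, $\ell+1$ independent samples from the exceptional set would almost surely be pairwise unrelated, contrary to (5). Thus $\lambda_i(W)=1$ for almost every $x$.

We show by induction on $d$ that each fixed $y\in W_d$ is almost surely chained to $x$. This is clear for $d=1$. If it holds for $d$, then, by conditioning on $h_j$ and using the other samples, almost surely every $h_j$ that lies in $W_d$ is chained to $x$. Each $y\in W_{d+1}\setminus W_d$ is almost surely related to one of these $h_j$. This proves the claim.

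Now let $x$ and $y$ be independent with laws $\mu_i^k$ and $\mu_i^{k+1}$, and generate the $h_j$ from $\xi$. Both laws are absolutely continuous with respect to $\lambda_i$. Given $\epsilon>0$, there is therefore an integer $J$ such that the event $G$ that a chain exists through $h_1,\ldots,h_J$ has probability greater than $1-\epsilon$.

On $G$, select the first chain without repetitions in a fixed enumeration. Given $n$, form $z$ by splicing along this chain at the earliest possible strictly increasing common epochs after $n$. Repeated use of Lemma 1(iv) gives
$$
C_N(z)\le C_N(x)+C_N(y)+\sum_{j\le J}C_N(h_j).
$$
This is the required joining, with $K=\|\mu^k_i\|+\|\mu_i^{k+1}\|+J\|\lambda_i\|$, which is finite and independent of $n$.

*Necessity.* Suppose that $L_j\to\infty$ and that the series in (4) converges for some admissible $(u_n)$. After deleting finitely many terms, we have $\sum_nu_n/V_{u_n}<\infty$. Let $j_1<j_2<\cdots$ enumerate the set $F$ of integers in $\bigcup_n[u_n,3u_n)$.

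We first show that $g(j)=|F\cap(j,j+L_j]|$ tends to infinity. Let $n$ be the largest index with $u_n\le j$. If $j<2u_n$, then $g(j)\ge\min\{L_j,u_n\}$. If $j\ge2u_n$, then $u_{n+1}>2u_n$, so admissibility gives $u_{n+1}\le u_n+L_{u_n}$. In that case, all integers in $[u_{n+1},u_{n+1}+u_n)$ lie in $F\cap(j,j+L_j]$, and so $g(j)\ge u_n$.

Choose $i_k$ such that $g(j_i)\ge2^k$ for all $i\ge i_k$. Define a track problem in which the dates of track $k$ are the $j_i$ with
$$
i\ge i_k,\qquad i\equiv2^{k-1}\pmod{2^k}.
$$
These sets are disjoint, and the lives obey the bound $L$. Give each date $j$ the deposit $V_j$. Let a $k$-machine cost $B_1/k$ per period to operate, and let a rental cost $B_1$. This problem belongs to $\mathcal P$. Since $A(x^k)=B_1/k$, we have $\bar A^*=0$.

Let $\mu$ be any randomized schedule with $A(\mu)<\infty$. By Markov's inequality, the probability of forfeiting a deposit in $[u_n,3u_n)$ is at most $3\|\mu\|u_n/V_{u_n}$. By the Borel–Cantelli lemma, almost every schedule forfeits only finitely many deposits. Such a schedule eventually stays on one track or uses only rentals, so that $\liminf_NC_N/N>0$. Fatou's lemma gives $A(\mu)>0$. Thus $\bar A^*$ is not attained.

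*The last two assertions.* If $V_j=O(j)$, the terms in (4) are bounded away from zero. If $L_j=O(j)$, there is an integer $Q\ge2$ such that every admissible sequence satisfies $u_{n+1}\le Qu_n$. Such a sequence has a term in $(Q^{i-1},Q^i]$ for every large $i$, and that term contributes at least $Q^{i-1}/(Q^i+V_{Q^i})$ to the series. By Cauchy's condensation test, $\sum_j1/(j+V_j)=\infty$ therefore implies (4). The converse follows from the same test, applied to the admissible sequence $u_n=2^n$. QED

For example, let $L$ be unbounded with $L_j=O(j)$. The bound $V_j=j\log j$ guarantees an optimal randomized schedule whenever $\bar A^*<\infty$. The bound $V_j=j(\log j)^{1+\epsilon}$, with $\epsilon>0$, does not, however slowly $L$ grows.

## References

[1] Bean, J. C., J. R. Lohmann and R. L. Smith, 1994, Equipment replacement under technological change. *Naval Research Logistics.* **41** 117-128.

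[2] Blackwell, D., 1945, Finite non-homogeneous chains. *Annals of Mathematics.* **46** 594-599.

[3] Halkin, H., 1974, Necessary conditions for optimal control problems with infinite horizons. *Econometrica.* **42** 267-272.

[4] Janson, S., 2008, Connectedness in graph limits. arXiv:0802.3795.

[5] Kruskal, J. B., 1972, The theory of well-quasi-ordering: a frequently discovered concept. *Journal of Combinatorial Theory, Series A.* **13** 297-305.

[6] Ramsey, F. P., 1930, On a problem of formal logic. *Proceedings of the London Mathematical Society (2).* **30** 264-286.

[7] Schochetman, I. E. and R. L. Smith, 1998, Existence and discovery of average optimal solutions in deterministic infinite horizon optimization. *Mathematics of Operations Research.* **23** 416-432.

[8] Schochetman, I. E. and R. L. Smith, 2005, Optimality criteria for deterministic discrete-time infinite horizon optimization. *International Journal of Mathematics and Mathematical Sciences.* **2005:1** 57-80.

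[9] Schochetman, I. E. and R. L. Smith, 2005, Infinite horizon optimality criteria for equipment replacement under technological change. Manuscript dated April 29, 2005.

[10] Wachs, A. O., I. E. Schochetman and R. L. Smith, 2011, Average optimality in nonhomogeneous infinite horizon Markov decision processes. *Mathematics of Operations Research.* **36** 147-164.
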